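\documentclass[letterpaper, 9pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\reals}{\mathbb{R}}

\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}

\title{An Eigenvalue Proof of Local Closed-Loop Stability for Linear Model Predictive Control Based on Time-Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Time-distributed Optimization (TDO), a Model Predictive Control (MPC) law is approximated by a fixed number of warmstarted solver iterations per sample. Liao-McPherson, Skibik, Leung, Kolmanovsky and Nicotra gave explicit numbers of plain or accelerated projected gradient iterations that make the closed loop locally asymptotically stable. They consider a linear plant, a positive definite quadratic cost with the Riccati terminal weight, and a closed convex input set with the origin in its interior. This paper proves their theorem by linear algebra, under the same assumptions and with the constants as printed. Near the origin the loop is linear, and two norm inequalities exclude eigenvalues on or outside the unit circle. One argument covers both solvers and gives local exponential stability. The original text contains a second formula for one of its matrices. With that formula, the projected gradient statement is shown to be false, and both statements are proved after correcting one gain.
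\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) requires the solution of an Optimal Control Problem (OCP) at every sample. When there is no time to compute it, one can apply $\ell$ iterations of a solver to the previous estimate and use the result. This is called Time-distributed Optimization (TDO) \cite{tdo}. The estimate becomes a state of the controller, and the question is how large $\ell$ must be for the coupled plant and optimizer to be stable.

Liao-McPherson et al.\ \cite[Theorems 6 and 7]{source} gave explicit sufficient conditions for input constrained linear-quadratic MPC.\footnote{Statements, numbering and constants attributed to \cite{source} refer to its arXiv version. No claim is made about the journal version.} Their proof first uses monotone operator theory to show that the solution mapping of the OCP is co-coercive and Lipschitz. It then establishes bounds, a Lipschitz estimate and a decrease property for the value function. These give Input-to-State Stability (ISS) of the plant and of each solver, and a nonlinear small-gain theorem finishes the argument.

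The simplest alternative that we know of replaces the ISS step by a Lyapunov function, a weighted sum of the square root of the value function and the solver error. It is due to Zanelli et al.\ \cite{zanelli} and was developed for the present setting, with a different iteration bound, by Leung et al.\ \cite{leung} and Karapetyan et al.\ \cite{karapetyan}. It still needs the estimates on the solution mapping and the value function. Sampled-data loops are treated by contraction theory in \cite{chen}.

In this paper, we use the fact that the theorem of \cite{source} is local. Near the origin no projection is active, so the loop is linear. Schulze Darup and Book \cite{darup} made this observation for MPC based on the alternating direction method of multipliers, and showed by a limiting argument that stabilizing solver parameters exist. We show that the linear regime also yields the explicit conditions of \cite{source}. The tools are classical: completion of squares, and an eigenvector estimate of the kind used for block diagonally dominant matrices \cite{feingold}.

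There are three contributions: (i) a single short proof of \cite[Theorems 6 and 7]{source}, which uses none of the estimates or theorems listed above; (ii) as a step of that proof, a test for local exponential stability that is never more demanding than the conditions of \cite{source}; (iii) an example showing that \cite[Theorem 6]{source} fails if its matrix $W$ is taken from Appendix B of that paper instead of Appendix A, where it is defined. Like the theorem of \cite{source}, our result does not quantify the size of the attracted neighborhood. Such estimates are the subject of \cite{leung}.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a real matrix, the latter is the same over real and complex vectors. For symmetric $W\succ0$ and real or complex $x$, let $\|x\|_W=\|W^{\frac12}x\|$. The extreme eigenvalues of a symmetric matrix $M$ are $\lambda^-(M)$ and $\lambda^+(M)$, and $\lambda_W^-(M)=\lambda^-(W^{-\frac12}MW^{-\frac12})$. Thus $M\succeq\lambda_W^-(M)W$.

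\section{Problem Setting}
The plant is $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\reals^n$ and $u_k\in\mc U\subseteq\reals^m$. Fix a horizon $N\ge1$. A state $x$ and an input sequence $z=(\mu_0,\ldots,\mu_{N-1})$ have the cost
\begin{equation}\label{eq:cost}
f(z,x)=\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\left(\|\xi_i\|_Q^2+\|\mu_i\|_R^2\right),
\end{equation}
where $\xi_0=x$ and $\xi_{i+1}=A\xi_i+B\mu_i$. The OCP is to minimize $f(\cdot,x)$ over $\mc Z=\mc U^N$. The assumptions are those of \cite{source}.

\begin{ass}\label{ass:lq}
The weights $Q,R,P$ are symmetric positive definite, $(A,B)$ is stabilizable, and the Riccati equation
\begin{equation}\label{eq:dare}
P=Q+A^TPA-K^TDK
\end{equation}
holds, where $D=R+B^TPB$ and $K=D^{-1}B^TPA$.
\end{ass}

\begin{ass}\label{ass:U}
The origin is an interior point of the closed convex set $\mc U$.
\end{ass}

Let $\Xi z=\mu_0$ and $\bar B=B\Xi$. Let $\mc T^\ell(z,x)$ be the output of $\ell\ge1$ solver iterations started from $z$. The closed loop is
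\begin{equation}\label{eq:loop}
x_{k+1}=Ax_k+\bar Bz_k,\qquad z_{k+1}=\mc T^\ell(z_k,x_{k+1}).
\end{equation}
Stability refers to its equilibrium $(x,z)=(0,0)$. It cannot be global in general, since $A$ may be unstable and $\mc U$ bounded.

\section{Optimization Strategy}
Eliminating the predicted states from \eqref{eq:cost} gives
\begin{equation}\label{eq:condensed}
f(z,x)=z^THz+2z^TGx+x^TW_0x.
\end{equation}
This identity defines $G$ and the symmetric matrices $H$ and $W_0$, and $H\succ0$ because $R\succ0$. Put $\kappa=\lambda^+(H)/\lambda^-(H)$ and $L=-H^{-1}G$. Then
\begin{equation}\label{eq:grad}
\nabla_zf(z,x)=2H(z-Lx),
\end{equation}
so $Lx$ is the unique unconstrained minimizer of $f(\cdot,x)$. Both solvers below start from $w_0=z$, return $\mc T^\ell(z,x)=w_\ell$, and use the Euclidean projection $\Pi_{\mc Z}$ onto $\mc Z$.

\subsection{Projected Gradient Method}
With $\alpha=1/(\lambda^+(H)+\lambda^-(H))$, the projected gradient method (PGM) is
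\begin{equation}\label{eq:pgm}
w_{j+1}=\Pi_{\mc Z}[w_j-\alpha\nabla_zf(w_j,x)].
\end{equation}
We associate with it the number $\eta=(\kappa-1)/(\kappa+1)$.

\subsection{Accelerated Projected Gradient Method}
With $\alpha=1/(2\lambda^+(H))$, $\theta_0=1$ and $y_0=z$, the accelerated method (APGM) is\footnote{This is \cite[Algorithm 1]{source}, where the two sequences $w$ and $v$ are printed with the same letter. They are distinguished here as in \cite{vandenberghe}.}
\begin{subequations}\label{eq:apgm}
\begin{align}
w_{j+1}&=\Pi_{\mc Z}[y_j-\alpha\nabla_zf(y_j,x)],\label{eq:apgm_w}\\
v_{j+1}&=w_j+\theta_j^{-1}(w_{j+1}-w_j),\label{eq:apgm_v}\\
y_{j+1}&=w_{j+1}+\frac{\theta_{j+1}\theta_j^2}{\theta_j^2+\theta_{j+1}/\kappa}(v_{j+1}-w_{j+1}),\label{eq:apgm_y}
\end{align}
\end{subequations}
where $\theta_{j+1}$ is the positive root of $\theta^2=(1-\theta)\theta_j^2+\theta/\kappa$. We associate with it the number $\eta_a(\ell)=\sqrt\kappa\,(1-\kappa^{-\frac12})^{\frac{\ell-1}{2}}$.

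\subsection{The Solvers Near the Origin}
From now on, $q=\eta^\ell$ for the PGM and $q=\eta_a(\ell)$ for the APGM.

\begin{lem}\label{lem:solver}
Let Assumptions \ref{ass:lq}--\ref{ass:U} hold, and fix $\ell$ and either solver. There is a real matrix $T$ such that $\|Te\|_H\le q\|e\|_H$ for all $e$ and
\begin{equation}\label{eq:T}
\mc T^\ell(z,x)-Lx=T(z-Lx)
\end{equation}
for all sufficiently small $(z,x)$.
\end{lem}
\begin{proof}
Run the solver without its projections. The iterates $w_1,\ldots,w_\ell$ are then linear in $(z,x)$. By Assumption~\ref{ass:U} they all lie in $\mc Z$ when $(z,x)$ is small, and in that case restoring the projections changes nothing.

Now measure every iterate from $Lx$. By \eqref{eq:grad}, a gradient step multiplies it by $I-2\alpha H$, and all other steps are affine combinations. Hence \eqref{eq:T} holds with $T=p(H)$ for a real polynomial $p$. Diagonalizing $H$ shows that it suffices to have $|p(h)|\le q$ at each eigenvalue $h$ of $H$. For the PGM, $p(h)=(1-2\alpha h)^\ell$ and $|1-2\alpha h|\le\eta$. For the APGM, the bound is Nesterov's convergence estimate for a quadratic in one variable, which is proved in the appendix.
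\end{proof}

\section{Stability Analysis of the Coupled System}
We study \eqref{eq:loop} in the coordinates $(x,e)$, where $e=z-Lx$. Write $A_K=A-BK$.

\subsection{Properties of the Unconstrained Solution}
\begin{lem}\label{lem:riccati}
Under Assumption~\ref{ass:lq},
\begin{equation*}
A_K^TPA_K\preceq P-Q,\qquad \Xi L=-K,\qquad P\preceq W_0.
\end{equation*}
\end{lem}
\begin{proof}
Expanding both sides and using \eqref{eq:dare} gives
\begin{equation*}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|_D^2.
\end{equation*}
The choice $u=-Kx$ proves the first claim. Summing the identity along the prediction gives
\begin{equation}\label{eq:squares}
f(z,x)=\|x\|_P^2+\sum_{i=0}^{N-1}\|\mu_i+K\xi_i\|_D^2.
\end{equation}
The unconstrained minimizer $Lx$ therefore has $\mu_i=-K\xi_i$, which for $i=0$ is the second claim. The choice $z=0$ proves the third.
\end{proof}

\subsection{Stability of the Interconnection}
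We measure $x$ in the $P$-norm and $e$ in the $H$-norm. The induced norms of $A_K$, $\bar B$ and $L$ are then, respectively,
\begin{gather*}
\rho=\|P^{\frac12}A_KP^{-\frac12}\|,\qquad c=\|P^{\frac12}\bar BH^{-\frac12}\|,\\
g=\|H^{-\frac12}GP^{-\frac12}\|.
\end{gather*}
Lemma~\ref{lem:riccati} and $Q\succ0$ give $\rho<1$.

\begin{prp}\label{prp:test}
Let Assumptions \ref{ass:lq}--\ref{ass:U} hold. With either solver, if
\begin{equation}\label{eq:test}
2gcq<(1-\rho)(1-q),
\end{equation}
then the origin of \eqref{eq:loop} is locally exponentially stable. It has arbitrarily small forward invariant neighborhoods in which every trajectory converges to it.
\end{prp}
\begin{proof}
By Lemmas \ref{lem:solver} and \ref{lem:riccati}, near the origin \eqref{eq:loop} coincides with the linear system
\begin{equation}\label{eq:linear}
x^+=A_Kx+\bar Be,\qquad e^+=T\big(e+L(x-x^+)\big).
\end{equation}
Suppose that a complex vector $(x,e)$ satisfies $(x^+,e^+)=\lambda(x,e)$ with $|\lambda|\ge1$. Then
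\begin{equation*}
x=\lambda^{-1}(A_Kx+\bar Be),\qquad e=T\big(\lambda^{-1}e+(\lambda^{-1}-1)Lx\big).
\end{equation*}
Take norms and use $|\lambda^{-1}|\le1$ and $|\lambda^{-1}-1|\le2$ to obtain
\begin{equation*}
(1-\rho)\|x\|_P\le c\|e\|_H,\qquad (1-q)\|e\|_H\le2gq\|x\|_P.
\end{equation*}
Hence $(1-\rho)(1-q)\|e\|_H\le2gcq\|e\|_H$. By \eqref{eq:test}, $e=0$, and then $x=0$. So every eigenvalue of \eqref{eq:linear} lies in the open unit disk, and \eqref{eq:linear} is a strict contraction in some norm. On every sufficiently small ball of that norm about the origin, \eqref{eq:loop} equals this contraction.
\end{proof}

It remains to compare \eqref{eq:test} with the conditions of \cite{source}. These involve a matrix $W$, the number $\beta=(1-\lambda_W^-(Q))^{\frac12}$, and a gain $\gamma_1$. We treat two conventions at once:
\begin{itemize}
\item[(a)] $W=Q+W_0$ and $\gamma_1=\beta/(1-\beta)$;
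\item[(b)] $W=W_0$ and $\gamma_1=1/(1-\beta)$.
\end{itemize}
Convention (a) consists of the definitions printed in \cite[Appendix A and Theorem 3]{source}. Convention (b) is explained in Section~\ref{sec:W}. In both, $W\succeq P\succeq Q\succ0$ by Lemma~\ref{lem:riccati}, so $0\le\beta<1$. The other constants of \cite{source} are $b=\|H^{-\frac12}\|$ and
\begin{align*}
\zeta&=2g\|W^{\frac12}\bar B\|,&\gamma_2(\ell)&=\frac{b\,\eta^\ell}{1-\eta^\ell},\\
\zeta_a&=2g\|W^{\frac12}\bar BH^{-\frac12}\|,&\gamma_2^a(\ell)&=\frac{\eta_a(\ell)}{1-\eta_a(\ell)}.
\end{align*}
The requirement $\ell>\bar\ell$ of \cite{source} is the inequality $\eta_a(\ell)<1$.

The statement also mentions the set $\Omega=\{x\mid\psi(x)\le r_\psi\}$, where $\psi(x)^2=\min_{z\in\mc Z}f(z,x)$. In \cite{source}, $r_\psi>0$ is the largest level for which the optimal prediction from every $x\in\Omega$ satisfies $-K\xi_N\in\mc U$. Our proof works for any positive level.\footnote{Positive levels with the stated property exist. Indeed, $\psi(x)\ge\|x\|_P$ by \eqref{eq:squares}, and for small $x$ the minimizer is $Lx$, so that $\xi_N=A_K^Nx$ is small.}

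\begin{thm}[{\cite[Theorems 6 and 7]{source}}]\label{thm:main}
Let Assumptions \ref{ass:lq}--\ref{ass:U} hold and adopt convention (a) or (b). Suppose that either
\begin{itemize}
\item[(i)] $\mc T^\ell$ is the PGM and $\zeta\gamma_1\gamma_2(\ell)<1$, or
\item[(ii)] $\mc T^\ell$ is the APGM, $\eta_a(\ell)<1$ and $\zeta_a\gamma_1\gamma_2^a(\ell)<1$.
\end{itemize}
Then the origin of \eqref{eq:loop} is locally exponentially stable, and hence asymptotically stable. It attracts every point of a forward invariant neighborhood $\mc R\subseteq\Omega\times\reals^{Nm}$ of the origin.
\end{thm}
\begin{proof}
We have $Q\succeq(1-\beta^2)W\succeq(1-\beta^2)P$. Thus $A_K^TPA_K\preceq P-Q\preceq\beta^2P$, that is, $\rho\le\beta$. Moreover, $P\preceq W-Q\preceq\beta^2W$ under (a), and $P\preceq W$ under (b). In both cases $c\le(1-\beta)\gamma_1\|W^{\frac12}\bar BH^{-\frac12}\|$, so
\begin{equation}\label{eq:compare}
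\frac{2gc}{1-\rho}\le\zeta_a\gamma_1\le b\,\zeta\gamma_1.
\end{equation}
Multiplying by $q/(1-q)$ shows that each of (i) and (ii) implies \eqref{eq:test}, so Proposition~\ref{prp:test} applies. Finally, $\psi(x)^2\le f(0,x)=x^TW_0x$, so $\Omega\times\reals^{Nm}$ is a neighborhood of the origin. It therefore contains one of the invariant neighborhoods of Proposition~\ref{prp:test}.
\end{proof}

Solving (i) and (ii) for $\ell$ gives the iteration bounds of \cite{source}.

\begin{cor}
Let Assumptions \ref{ass:lq}--\ref{ass:U} hold, let $\kappa>1$, and adopt (a) or (b). The conclusion of Theorem~\ref{thm:main} holds for the PGM if
\begin{equation*}
\ell>-\frac{\log(1+b\,\zeta\gamma_1)}{\log\eta},
\end{equation*}
and for the APGM if
\begin{equation*}
\ell>1-\frac{2\log\big(\sqrt\kappa\,(1+\zeta_a\gamma_1)\big)}{\log(1-\kappa^{-\frac12})}.
\end{equation*}
\end{cor}

\section{Discussion and Numerical Examples}
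Two points in the statement of \cite[Theorem 6]{source} admit a second reading. The examples below show that the statement is false under either of these other readings. They play no part in the proof of Theorem~\ref{thm:main}.

\subsection{The choice of $W$}\label{sec:W}
Appendix A of \cite{source} defines $W=Q+W_0$, whereas the condensed cost and Appendix B of that paper use $W=W_0$. Separately, the proof of \cite[Theorem 3]{source} assigns the gain $\beta/(1-\beta)$ to a recursion of the form $\psi_{k+1}\le\beta\psi_k+d_k$, whose gain is $1/(1-\beta)$. Convention (b) is thus what the argument of \cite{source} supports when $W=W_0$. Under (a), the extra term $Q$ makes up for the smaller gain, through the inequality $P\preceq\beta^2W$.

The remaining combination, $W=W_0$ with $\gamma_1=\beta/(1-\beta)$, does not guarantee stability of the PGM loop. Take $n=N=\ell=1$, $m=2$, $\mc U=[-1,1]^2$, and
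\begin{gather*}
A=\tfrac1{50},\qquad B=[1\ \ 0],\qquad R=\mathrm{diag}(1,\tfrac1{100}),\\
Q=1-\tfrac12A^2,\qquad P=1.
\end{gather*}
Both assumptions hold. Here $H=\mathrm{diag}(2,\frac1{100})$, $G=[A\ \ 0]^T$ and $W_0=Q+A^2$. It follows that $\eta=\frac{199}{201}$, $b=10$, $\gamma_2(1)=995$, $\zeta=A\sqrt{2W_0}$ and $\beta=A/\sqrt{W_0}<\frac1{50}$. Therefore
\begin{equation*}
\zeta\,\frac{\beta}{1-\beta}\,\gamma_2(1)=\frac{995\sqrt2\,A^2}{1-\beta}<\frac{995\sqrt2}{2450}<0.58.
\end{equation*}
Near the origin, $x$ and the first entry $u$ of $z$ obey
\begin{equation*}
x^+=\tfrac1{50}x+u,\qquad u^+=-\tfrac{199}{201}u-\tfrac4{201}x^+.
\end{equation*}
The characteristic polynomial $(\lambda-\frac1{50})(\lambda+\frac{199}{201})+\frac4{201}\lambda$ equals $-\frac{98}{10050}$ at $\lambda=-1$. It has a root below $-1$, so the origin is unstable. For the APGM we make no claim about this combination.

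\subsection{The region of attraction}
The set $\mc R\subseteq\Omega\times\reals^{Nm}$ is called the region of attraction in \cite{source}. The proof there asserts the existence of some attracted set with this inclusion, and Theorem~\ref{thm:main} provides one. The set of \emph{all} attracted points need not satisfy the inclusion.

For example, take $n=m=N=1$, $A=\frac12$, $B=R=P=1$, $Q=\frac78$ and $\mc U=[-1,1]$. Then $K=\frac14$ and $\eta=0$, so (i) holds. For $k\ge1$ the PGM returns $z_k=\Pi_{\mc U}[-x_k/4]$, so $|x_{k+1}|\le|x_k|/2$ and every initial condition is attracted. However, $\Omega$ is bounded, because its points satisfy $|x|/2-1\le|\xi_1|\le4$.

\subsection{Comparisons}
The proofs in \cite{source,leung,karapetyan} estimate trajectories of the nonlinear loop, and so they must control the constrained minimizer and its value. Here the minimizer is the matrix $L$, the value function is replaced by $\|x\|_P^2$, and a single eigenvector takes the place of a trajectory. Also, $T$ commutes with $H$, so the $H$-norm serves for both solvers, whereas \cite{source} uses a different norm and a separate ISS theorem for each.

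By \eqref{eq:compare}, the test \eqref{eq:test} never requires more iterations than Theorem~\ref{thm:main}, and it involves neither $W$ nor $b$. On the other hand, the argument says nothing about trajectories along which a projection is active. It does not replace the region of attraction estimates of \cite{leung,karapetyan}, which go beyond the theorem considered here.

\section{Conclusion}
Under Assumptions \ref{ass:lq}--\ref{ass:U}, the iteration bounds printed in \cite{source} guarantee local exponential stability of TDO-based MPC. The proof consists of deleting the inactive projections, completing a square, and estimating one eigenvector. If $W$ is taken to be the state block of the cost, the same proof applies with $\gamma_1=1/(1-\beta)$, and for the PGM the smaller gain $\beta/(1-\beta)$ is then insufficient.

\appendix[The APGM Bound in Lemma~\ref{lem:solver}]
This is the scalar case of the standard analysis \cite{vandenberghe,nesterov}. The general case is quoted without proof in \cite{source}. We include the argument so that the paper is self-contained.

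Let $\sigma=1/\kappa$ and $s=h/\lambda^+(H)\in[\sigma,1]$. Then $p(h)=w_\ell$, where the scalars $w_j,v_j,y_j$ follow \eqref{eq:apgm} from $w_0=y_0=1$, with \eqref{eq:apgm_w} replaced by $w_{j+1}=(1-s)y_j$. By induction, $\theta_j\in[\sqrt\sigma,1]$, since the quadratic $\theta^2-(1-\theta)\theta_j^2-\sigma\theta$ is then nonpositive at $\sqrt\sigma$ and nonnegative at $1$. For $j\ge1$ put
\begin{equation*}
E_j=sw_j^2+\theta_{j-1}^2v_j^2.
\end{equation*}
As $w_1=v_1=1-s$, we have $E_1=(1-s^2)(1-s)\le1$.

Fix $j\ge1$, drop this index from $\theta,w,v,y$, and set $\tau=\theta_{j-1}^2$ and $r=y-(1-\theta)w$. Because $\theta^2=\sigma\theta+(1-\theta)\tau$, equation \eqref{eq:apgm_y} reads $(\theta+\tau)y=\theta w+\tau v$. Eliminating $w$ gives $\theta r=\sigma\theta y+(1-\theta)\tau v$. The two weights on the right are nonnegative and sum to $\theta^2$, so the Cauchy--Schwarz inequality gives
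\begin{equation*}
r^2\le\sigma\theta y^2+(1-\theta)\tau v^2.
\end{equation*}
From $2wy\le w^2+y^2$ we get $-2ry\le(1-\theta)w^2-(1+\theta)y^2$, and from \eqref{eq:apgm_v} we get $\theta v_{j+1}=r-sy$. Therefore
\begin{align*}
E_{j+1}&=s(1-s)^2y^2+r^2-2sry+s^2y^2\\
&\le(1-\theta)E_j-\big(\theta(s-\sigma)+s^2(1-s)\big)y^2\\
&\le(1-\sqrt\sigma)E_j.
\end{align*}
Hence $p(h)^2\le E_\ell/s\le\kappa(1-\sqrt\sigma)^{\ell-1}=\eta_a(\ell)^2$. \hfill$\square$

\end{document}
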